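# HOW MCR² FINDS AND FORGETS SUBCLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Maximal Coding Rate Reduction (MCR²) is meant to separate classes while keeping the structure inside each class. Its landscape says little about the second aim, because all unit-norm tight frames of a given rank and size have the same value. We ask what gradient ascent does inside a class. For linearly independent class subspaces and precision above a sharp threshold, we compute the limiting Gram matrix exactly. Each class splits into orthogonal subclasses, ordered by their number of samples per dimension, although no subclass labels are supplied. The limiting Gram matrix of a class does not depend on the precision, the step size or the other classes. A split limit is a strict saddle, and we determine how generic noise of size δ undoes it. The subclasses last for a time proportional to log(1/δ), with an explicit constant. They then merge on an explicit schedule, in which the densest and the sparsest merge first.

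## 1 INTRODUCTION

Class labels are usually coarser than the data. One label may cover a large population near a small subspace together with a thinner population around it. Whether training keeps, sharpens or erases this distinction affects what the features can be used for later.

MCR² was designed to retain within-class structure (Yu et al., 2020), and its projected gradient iteration underlies ReduNet (Chan et al., 2022). For a Frobenius-regularised variant, Wang et al. (2024) describe the landscape, and Wang et al. (2026) prove convergence from random starts to a local maximiser at a local linear rate. Anonymous (2026) treats the problem with unit-norm features. That work shows that local maximisers have orthogonal classes under a rank budget, and that each class of a global maximiser is a unit-norm tight frame when the preferred ranks fit. It also finds a degenerate saddle at a special precision.

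These results do not relate the final arrangement of a class to its initial arrangement. Indeed, the digits experiment of Anonymous (2026) holds the within-class Gram matrices fixed. We ask what happens when they are released: **which frame does gradient ascent select, and what becomes of the subclasses in the data?**

The closest mathematics concerns moment-map flows (Kirwan, 1984). For quiver representations, their limits split along the Harder–Narasimhan filtration (Harada & Wilkin, 2011). Hirai & Sakabe (2024) obtain related limits for geodesically convex gradient descent, and Mixon et al. (2021) use invariant theory to show that the frame-potential flow almost always reaches a tight frame. These works suggested the form of our endpoint. They do not cover MCR², which couples the classes, is not concave in their second moments, and can destroy dimensions. We know of no counterpart of the merging schedule below, even for the frame potential.

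We prove the following.

- **An exact endpoint above a sharp threshold.** Above the threshold, the smallest positive singular value of the features never decreases. Each class converges to an explicit orthogonal union of tight frames. The threshold is attained at the degenerate saddle of Anonymous (2026).
- **An exact schedule under noise.** Generic small noise makes the flow visit a sequence of saddles. We compute their spectra and the transition times from the sizes and dimensions of the subclasses.
- **A normal form from any start.** At any precision, a class that ends as a tight frame orthogonal to the others is given by the same endpoint formula, applied to a linear projection of its data.

Sample-wise normalisation is essential. With only a class-wise norm constraint, the flow reduces to ordinary whitening.

## 2 DYNAMICS FROM EXACT SUBSPACE DATA

### 2.1 Preliminaries

Let $Z=[Z_1,\dots,Z_K]\in\mathbb R^{d\times m}$ have unit columns $z_i$, with $K\ge2$. Class $k$ has $m_k\geq 1$ samples and proportion $p_k=m_k/m$. Put $C_k=Z_kZ_k^\top$, $S=\sum_kC_k$ and $p_{\max}=\max_kp_k$. For $\alpha=d/(m\epsilon^2)$, the objective is

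$$F(Z)=\frac12\log\det(I+\alpha S)-\sum_k\frac{p_k}2\log\det\Big(I+\frac{\alpha}{p_k}C_k\Big).$$

Its Euclidean gradient at a sample of class $k$ is $M_kz_i$, where

$$M_k=\alpha(I+\alpha S)^{-1}-\alpha(I+\alpha C_k/p_k)^{-1}.$$

Starting from data $Z(0)=X$ with unit columns $x_i$, we study the Riemannian gradient flow

$$\dot z_i=M_kz_i-\mu_iz_i,\qquad \mu_i=z_i^\top M_kz_i, \tag{1}$$

and projected gradient ascent

$$z_i^+=\frac{(I+\eta M_k)z_i}{\|(I+\eta M_k)z_i\|},\qquad 0<\eta\alpha<\min\{1/3,\ p_{\max}^{1/4}\}. \tag{2}$$

The latter is the ReduNet update with true labels. Both act on a class by one invertible matrix followed by normalisation:

$$z_i(t)=g_k(t)x_i/\rho_i(t),\qquad \rho_i(t)=\|g_k(t)x_i\|. \tag{3}$$

For the flow, $\dot g_k=M_kg_k$, $g_k(0)=I$ and $\frac d{dt}\log\rho_i=\mu_i$.

When the classes are orthogonal, $g_k$ stretches an eigendirection of $C_k$ with eigenvalue $s>0$ at the rate

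$$\psi_k(s)=\frac{\alpha}{1+\alpha s}-\frac{\alpha p_k}{p_k+\alpha s}=\frac{\alpha^2(1-p_k)s}{(1+\alpha s)(p_k+\alpha s)}.$$

This function increases up to $s=\sqrt{p_k}/\alpha$ and strictly decreases afterwards.

### 2.2 Resolved data lose no dimension

Write $r_k=\operatorname{rank}X_k$, and let $\lambda(X)$ be the smallest positive eigenvalue of $XX^\top$. We call $X$ **resolved** if

$$\operatorname{rank}X=\sum_kr_k\qquad\text{and}\qquad\alpha\lambda(X)>\sqrt{p_{\max}}. \tag{4}$$

The first condition holds for generically oriented classes under the rank budget $\sum_kr_k\le d$. The second then holds for all sufficiently small $\epsilon$. The classes need not be nearly orthogonal.

**Theorem 1 (Monotonicity of the smallest singular value).** *Let $X$ be resolved. Along both (1) and (2), the total rank and all class ranks are constant, and $\lambda(Z(t))$ is nondecreasing.*

Section 4 shows that the constant $\sqrt{p_{\max}}$ cannot be lowered.

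### 2.3 The endpoint splits each class by density

Let $Y$ have $n$ nonzero columns and rank $r$. For an index set $J$, write $\operatorname{rk}J=\operatorname{rank}Y_J$. Let $J_1$ be the largest set maximising $|J|/\operatorname{rk}J$. Remove it, project the remaining columns orthogonally to its span, and repeat. This gives the *layers* $J_1,\dots,J_q$, known in matroid theory as the principal partition.

Layer $j$ has $n_j$ samples and adds $d_j$ dimensions. Its *density* is $s_j=n_j/d_j$, and $s_1>\dots>s_q\ge1$. Put $b_i=1/s_j$ for $i\in J_j$. A *basis* is a set of $r$ independent columns, and the *base polytope* is the convex hull of the indicator vectors of bases. The vector $b$ is the point of least Euclidean norm in this polytope (Fujishige, 1980).

The volume distribution of $Y$ is $\nu_Y(B)\propto\det(Y_B^\top Y_B)$ on bases. Let

$$\nu^*=\arg\min\big\{\mathrm{KL}(\nu\,\|\,\nu_Y):\ \Pr\nolimits_{B\sim\nu}(i\in B)=b_i\ \text{for all }i\big\},$$

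which is unique by strict convexity. Choose coordinates in the span of $Y$, so that $\det Y_B$ is defined. Let $\Pi$ be the orthogonal projector onto the $r$-dimensional subspace of $\mathbb R^n$ with Plücker coordinates $\operatorname{sign}(\det Y_B)\sqrt{\nu^*(B)}$. Define

$$\Gamma(Y)=\operatorname{diag}(b)^{-1}\Pi. \tag{5}$$

That these numbers are Plücker coordinates is part of what we prove.

**Theorem 2 (Exact endpoint).** *Let $X$ be resolved. Both (1) and (2) converge to a critical point $Z^\infty$ with*

$$(Z^\infty)^\top Z^\infty=\Gamma(X_1)\oplus\dots\oplus\Gamma(X_K).$$

*The layers of each class become mutually orthogonal. Layer $j$ becomes a unit-norm tight frame for a $d_j$-dimensional eigenspace of $C_k$, with eigenvalue $s_j$.*

Formula (5) often has a simpler description. A *Forster transform* of a configuration is an invertible linear image that becomes a tight frame after column normalisation. It is whitening by the scatter estimator of Tyler (1987). It exists for columns in general position, meaning that every $r$ of them are independent (Forster, 2002). If each projected layer has a Forster transform, the blocks of $\Gamma$ are their Gram matrices (Appendix B.3).

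For example, let a rank-$r$ class have $n_1$ inliers in general position in a $d_1$-dimensional subspace, and $n_2$ other samples in general position modulo that subspace. If $n_1/(n_1+n_2)>d_1/r$, the two groups become exactly orthogonal. This happens even if the other samples initially span the whole class subspace. The same fraction governs robust subspace recovery in Hardt & Moitra (2013) and Zhang (2016).

**Corollary 1 (Split endpoints are saddles).** *If every class has one layer, $Z^\infty$ is a local maximiser. Otherwise it is a strict saddle.*

Thus strict saddles, which random starts avoid, are the destination of all resolved data with more than one layer in some class.

**Proposition 1 (Class-wise normalisation only whitens).** *Replace the unit-norm constraints by $\|Z_k\|_F^2=m_k$. From resolved data, the Riemannian gradient flow converges to orthogonal classes with Gram matrices $(m_k/r_k)X_k^\top(X_kX_k^\top)^+X_k$.*

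This limit is an invertible linear image of each class. It cannot orthogonalise two groups whose spans intersect nontrivially.

**Proof roadmap.** Independence makes the row space of $Z$ split by class, which lets us compare the total and class resolvents at the lowest eigenvector. This proves Theorem 1. By (3), training changes the volume distribution only by a factor $\prod_{i\in B}\rho_i^{-2}$. The growth rates of these factors identify the layers, and their product form identifies $\nu^*$. Appendices A and B give the details.

## 3 DYNAMICS FROM NOISY DATA

Let $X$ be resolved and let $E\in\mathbb R^{d\times m}$. Write $Z^\delta(t)$ for the flow started at the column normalisation of $X+\delta E$, and put $L=\log(1/\delta)$. The noise need not lie in the class subspaces, so the perturbed classes may violate the rank budget.

Fix a class $k$ and put $v_j=\psi_k(s_j)$. Theorems 1 and 2 give $s_j\ge\lambda(X)$, so $v_1<\dots<v_q$: sparse layers are stretched faster. Noise in the densest layer should become visible once the sparsest directions have gained a relative factor $1/\delta$. The following schedule continues this reasoning.

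**The merging schedule.** At rescaled time $\tau$, place layer $j$ at the point $\tau v_j$ on a line. A set of layers, the *pool*, is initially empty, and stays empty if $q=1$. Otherwise layers $1$ and $q$ join it at time

$$\tau_1=\frac1{\psi_k(s_q)-\psi_k(s_1)}.$$

From then on a window $[w,w+1]$ moves continuously, with $w(\tau_1)=\tau_1v_1$ and

$$w'=\psi_k(\bar s),\qquad \bar s=\frac{\sum_{j\in\text{pool}}n_j}{\sum_{j\in\text{pool}}d_j}. \tag{6}$$

Any other layer joins the pool permanently when its point meets an end of the window. There are at most $q-1$ joining times.

**Theorem 3 (The sequence of saddles under generic noise).** *Let $X$ be resolved. There is $\kappa>0$ such that, for every $E$ outside a proper algebraic subset, the following hold as $\delta\downarrow0$.*

*(a) Uniformly for $t\ge0$, class $k$ of $Z^\delta(t)$ lies within $O(\delta e^{-\kappa t})$ of an $r_k$-dimensional subspace.*

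*(b) Let $\tau>0$ be a joining time of no class. Every limit point of $Z^\delta(\tau L)$ is a critical point with orthogonal classes of ranks $r_k$. At this point, each sample of layer $j$ is an eigenvector of $C_k$. Its eigenvalue is $\bar s$ if layer $j$ is in the pool at time $\tau$, and $s_j$ otherwise.*

*(c) At such a limit point, no pooled layer is orthogonal to the rest of its class.*

Samples with different eigenvalues are orthogonal. All layers therefore stay separated until time $(\tau_1+o(1))L$. Then the two layers of most different density merge, while the intermediate layers keep their eigenvalues.

After the last joining time, any unpooled layer must have $s_j=\bar s$, since its point stays in the window. The class spectrum is then flat. Training has removed the noise transverse to the class and amplified the noise inside it.

**Proof roadmap.** We first prove that transverse errors contract for all time. We then follow the logarithm of each $r_k$-sample volume in units of $L$. The limit is a piecewise linear system governed by a valuated matroid in the sense of Dress & Wenzel (1992). Monotonicity gives uniqueness, and we verify that (6) is a solution. The logarithmic time rescaling follows Berthier (2023) and Pesme & Flammarion (2023), who use it for diagonal linear networks. Appendix C contains the proof.

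## 4 A REMAINING CHALLENGE: SELECTING THE RANK

Below the threshold in (4), dimensions can disappear. The following example starts arbitrarily close to an orthonormal configuration. For class sizes $(2,1)$, this is the degenerate saddle of Anonymous (2026, Theorem 5).

**Proposition 2 (The threshold is sharp).** *Let $d\ge m$, let the largest class have at least two samples, and take $\alpha=\sqrt{p_{\max}}$. For every $\gamma\in(0,1)$ there are independent samples with $\alpha\lambda(X)=(1-\gamma)\sqrt{p_{\max}}$ whose flow converges to rank $m-1$.*

The endpoint formula survives a loss of rank in the following form.

**Theorem 4 (Normal form from an arbitrary start).** *Let $X$, $d$ and $\alpha$ be arbitrary. Suppose that, in the limit of (1), class $k$ is a tight frame for its span and is orthogonal to the other classes. Then its Gram matrix is $\Gamma(PX_k)$ for some orthogonal projector $P$.*

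This covers every trajectory that reaches a global maximiser described in Anonymous (2026, Theorem 2). We do not determine $P$ or its rank for general unresolved data.

## 5 WORKED EXAMPLE

This example is computed from the theorems. We report no numerical experiments.

Take two classes of eleven samples in independent three-dimensional subspaces. In each class, six samples lie on a line, three more lie off the line in a plane containing it, and two lie outside the plane. The layers have densities $6,3,2$ and one dimension each.

For large $\alpha$ the data are resolved, and without noise the three groups converge to three perpendicular lines.

As $\alpha\to\infty$, $\psi_k(s)\to1/(2s)$. The speeds tend to $1/12,1/6,1/4$, so $\tau_1\to6$. The first pool has density $4$ and speed $1/8$. The middle layer starts at the centre of the window and gains on it at rate $1/24$, so it joins at $\tau=18$.

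| Time $t/L$ (first $\delta\to0$, then $\alpha\to\infty$) | Class spectrum | Orthogonal groups of layers |
|---|---|---|
| $(0,6)$ | $6,\ 3,\ 2$ | $\{1\},\{2\},\{3\}$ |
| $(6,18)$ | $4,\ 4,\ 3$ | $\{1,3\},\{2\}$ |
| $(18,\infty)$ | $11/3,\ 11/3,\ 11/3$ | $\{1,2,3\}$ |

## 6 CONCLUSION

On resolved data, unit-norm MCR² sorts each class by density and makes the resulting layers orthogonal. Generic noise makes this structure temporary, and a one-dimensional schedule determines how it is lost. In this model, stopping early preserves subclass separation that further optimisation removes. The results concern free features, and the schedule is proved for the flow. Their extension to trained encoders remains open.

## A Proof of Theorem 1

### A.1 Step 1: the equations in sample space

Since $S\succeq C_k$, every configuration satisfies

$$\|M_k\|\le\alpha,\qquad M_k\preceq\psi_k(C_k)\preceq(\alpha^2/p_k)C_k. \tag{7}$$

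Put $G=Z^\top Z$, $G_k=Z_k^\top Z_k$ and

$$H=\alpha(I+\alpha G)^{-1}-\alpha\bigoplus_k(I+\alpha G_k/p_k)^{-1}.$$

Then $[M_1Z_1,\dots,M_KZ_K]=ZH$.

Suppose $Z$ is resolved, and write $\lambda=\lambda(Z)$ and $x=\alpha\lambda$. The row space $\mathcal R$ of $Z$ is contained in the direct sum of the class row spaces $\mathcal R_k$. By (4), it equals that sum. Since $G\succeq\lambda I$ on $\mathcal R$, also $G_k\succeq\lambda I$ on $\mathcal R_k$. All positive eigenvalues of $C_k$ are thus at least $\lambda$, where $\psi_k$ decreases. Hence

$$M_k\preceq\psi_k(\lambda)I. \tag{8}$$

With $\beta_k=p_k/(p_k+x)$, write $H=\Psi+\alpha(N-Q)$, where

$$\Psi=\bigoplus_k\psi_k(\lambda)I,\qquad N=\bigoplus_k\big[\beta_kI-(I+\alpha G_k/p_k)^{-1}\big],\qquad Q=\frac I{1+x}-(I+\alpha G)^{-1}.$$

These matrices preserve $\mathcal R$, and $N,Q$ are positive semidefinite on it.

### A.2 Step 2: the flow

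The flow is $\dot Z=Z(H-\operatorname{diag}\mu)$, so the range of $Z$ is constant. The class ranks are constant by (3).

At a resolved point, let $v$ be a unit eigenvector of $S$ for $\lambda$, and put $u=Z^\top v$. Then $u\in\mathcal R$ and $Qu=0$. By (8),

$$\tfrac12v^\top\dot Sv=u^\top(\Psi-\operatorname{diag}\mu)u+\alpha u^\top Nu\ge0.$$

The right derivative of $\lambda$ is the minimum of $v^\top\dot Sv$ over such $v$. So $\lambda$ is nondecreasing while (4) holds, and (4) therefore persists.

### A.3 Step 3: finite steps

Put $\theta=\eta\alpha$, so that $3\theta\le1$ and $\theta^2\le x$. Each $I+\eta M_k$ is positive definite, so class ranks are preserved. We have $Z^+=Z(I+\eta H)D^{-1}$, where $D$ is the diagonal matrix of normalisers. By (8), $0\prec D\preceq\Lambda:=I+\eta\Psi$. For $v\in\operatorname{range}Z$ and $u=Z^\top v$,

$$\|(Z^+)^\top v\|^2\ge\|u+\theta\Lambda^{-1}(N-Q)u\|^2\ge\|u\|^2+2\theta u^\top\Lambda^{-1}Nu-2\theta u^\top\Lambda^{-1}Qu. \tag{9}$$

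On class $k$, the matrix $\Lambda$ is the scalar $\Lambda_k=1+\theta/(1+x)-\theta\beta_k\ge1$. Write $\Lambda^{-1}=\chi I+\Delta$ with $\chi=(1+\theta/(1+x))^{-1}\le1$. Then

$$0\le\Delta_k=\chi\theta\beta_k/\Lambda_k\le\theta\beta_k\Lambda_k^{-1/2}.$$

The $k$th diagonal block of $(I+\alpha G)^{-1}$ dominates $(I+\alpha G_k)^{-1}$. Also, for $y\ge x$,

$$\frac1{1+x}-\frac1{1+y}\le\frac{y-x}{p_k+y}=\frac1{\beta_k}\Big(\beta_k-\frac{p_k}{p_k+y}\Big).$$

So the diagonal blocks satisfy $Q_{kk}\preceq N_{kk}/\beta_k$ on $\mathcal R_k$. The triangle inequality on $\mathcal R$, Cauchy–Schwarz and $\sum_k\beta_k\le1/x$ give

$$\|Q^{1/2}\Delta u\|^2\le\Big(\theta\sum_k\sqrt{\beta_k}\,\big(\Lambda_k^{-1}u_k^\top N_{kk}u_k\big)^{1/2}\Big)^2\le u^\top\Lambda^{-1}Nu.$$

Consequently $2u^\top\Lambda^{-1}Qu\le3u^\top Qu+u^\top\Lambda^{-1}Nu$. Substituting in (9),

$$\|(Z^+)^\top v\|^2\ge u^\top(I-Q)u\ge\lambda u^\top G^+u=\lambda\|v\|^2.$$

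Here $G^+$ is the pseudoinverse, and the second inequality uses $\frac1{1+x}-\frac1{1+y}\le1-\frac xy$ for $y\ge x$. Since $\operatorname{range}Z^+\subseteq\operatorname{range}Z$, the ranges agree and $\lambda(Z^+)\ge\lambda$. □

## B Proofs of the endpoint results

### B.1 Step 1: resolved critical points

**Lemma 1.** *At a resolved critical point the classes are orthogonal. The matrix $M_k$ equals $\psi_k(C_k)$ on the class span and is negative semidefinite on its orthogonal complement. Each sample satisfies $C_kz_i=z_i/c_i$ and $\mu_i=\psi_k(1/c_i)$, where $c_i=1/(z_i^\top C_kz_i)$.*

*Proof.* Criticality gives $(H-\operatorname{diag}\mu)u=0$ for $u\in\mathcal R$. For $u\in\mathcal R_k$, this shows that $(I+\alpha G)^{-1}u$ is supported on class $k$, and hence lies in $\mathcal R_k$. So $G$ preserves each $\mathcal R_k$. It vanishes on $\mathcal R^\perp$, so it is block diagonal.

The description of $M_k$ follows from its definition. Finally, $\psi_k(C_k)z_i=\mu_iz_i$, and $\psi_k$ is injective on the positive spectrum of $C_k$. □

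The samples in each eigenspace form a tight frame, so each positive eigenvalue is a sample count divided by a dimension. In particular, the vector $c$ takes finitely many values at resolved critical points, and it determines $F$ there.

### B.2 Step 2: identifying a limit

The entropy argument below is the standard one for limits of exponential families (Csiszár, 1975).

**Lemma 2.** *Let $Y$ have nonzero columns $y_i$ and rank $r$. Let $g(t)$ be injective on their span, let $\rho_i(t)>0$, and suppose $g(t)y_i/\rho_i(t)\to z_i$. Assume that $Z=[z_i]$ has unit columns and rank $r$, that $ZZ^\top z_i=z_i/c_i$, and that*

$$t^{-1}\log\rho_i(t)\to h(c_i)$$

*for a strictly increasing function $h$. Then $c=b$ and $Z^\top Z=\Gamma(Y)$.*

*Proof.* The eigenvector equations give $Z^\top Z=\operatorname{diag}(c)^{-1}\Pi_Z$, where $\Pi_Z$ projects onto the row space of $Z$. By Cauchy–Binet, the marginals of $\nu_Z$ are $(\Pi_Z)_{ii}=c_i$.

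At time $t$, the row space has Plücker coordinates $\det Y_B/\prod_{i\in B}\rho_i(t)$. These row spaces converge to that of $Z$, because no rank is lost. Thus

$$\nu_t(B)\ \propto\ \nu_Y(B)\prod_{i\in B}\rho_i(t)^{-2}$$

converges to $\nu_Z$, and the limiting Plücker coordinates are $\operatorname{sign}(\det Y_B)\sqrt{\nu_Z(B)}$.

The growth assumption shows that $\nu_Z$ is supported on bases of $Y$ minimising $\sum_{i\in B}h(c_i)$. By the greedy algorithm, the minimum-weight bases depend only on the ordering of the weights. Hence $c$ minimises $\langle c,\cdot\rangle$ over the base polytope. This characterises the point of least norm, so $c=b$.

Let $\nu$ be any distribution on bases with marginals $b$. Since $\log(\nu_t/\nu_Y)$ is affine in the indicator of $B$,

$$\mathrm{KL}(\nu\|\nu_Y)-\mathrm{KL}(\nu_Z\|\nu_Y)=\mathrm{KL}(\nu\|\nu_t)-\mathrm{KL}(\nu_Z\|\nu_t)\ge-\mathrm{KL}(\nu_Z\|\nu_t)\to0.$$

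Therefore $\nu_Z=\nu^*$. □

### B.3 Combining the steps

*Proof of Theorem 2.* A gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges to a critical point (Łojasiewicz, 1984).

For an analytic objective with Lipschitz gradient on a compact semialgebraic set, projected gradient iterates converge to a stationary point if the step is smaller than the reciprocal Lipschitz constant (Attouch et al., 2013, Section 5). To check this condition, put $T=(I+aZZ^\top)^{-1/2}$. The second derivative of $\frac12\log\det(I+aZZ^\top)$ in direction $V$ is

$$a\|TV\|_F^2-\tfrac{a^2}2\|T(ZV^\top+VZ^\top)T\|_F^2\ \in\ [-2a,a]\,\|V\|_F^2,$$

because $\|T\|\le1$ and $a\|TZ\|^2\le1$. Thus $\nabla F$ is $3\alpha$-Lipschitz, and (2) converges.

By Theorem 1, either limit is resolved and has class ranks $r_k$, so Lemma 1 applies. Now apply Lemma 2 to (3). For the flow take $h(c)=\psi_k(1/c)$, and for the iteration take $h(c)=\log(1+\eta\psi_k(1/c))$. Both are strictly increasing on $(0,1/\lambda(X)]$. □

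*The Forster description.* Take an ordered partition of the columns of $Y$. Let $P_j$ project onto the span of the first $j$ blocks, orthogonally to the span of the first $j-1$. Suppose the projected blocks have strictly decreasing densities and admit Forster transforms, given by invertible maps $T_j$ of $\operatorname{range}P_j$. Apply Lemma 2 with $g(t)=\sum_je^{jt}T_jP_j$ and $\rho_i=\|g(t)y_i\|$. It shows that the blocks are the layers, and that $\Gamma(Y)$ is the direct sum of their Forster Gram matrices.

*Proof of Corollary 1.* Suppose class $k$ has $q\ge2$ layers. We use the Benedetto–Fickus perturbation (see Mixon et al., 2021). Since $s_1>1$, there is a nontrivial relation $\sum_{i\in J_1}\gamma_iz_i=0$ at $Z^\infty$. Let $v$ be a unit vector in the span of layer $q$, and set $z_i(t)=\cos(\gamma_it)z_i+\sin(\gamma_it)v$ on $J_1$. Then $C_k'(0)=0$ and

$$F''(0)=\tfrac12\operatorname{tr}\big(M_kC_k''(0)\big)=\|\gamma\|^2\big(\psi_k(s_q)-\psi_k(s_1)\big)>0.$$

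Now suppose all classes have one layer. Put $\phi_k(s)=\frac12\int_0^s\psi_k$. Fischer's determinant inequality gives $F\le\sum_k\operatorname{tr}\phi_k(C_k)$, with equality at $Z^\infty$. On $[0,\infty)$, the function $\phi_k(s)-\phi_k'(m_k/r_k)s$ has local maxima at $0$ and at $m_k/r_k$. These are the only eigenvalues of $C_k$ at $Z^\infty$, and $\operatorname{tr}C_k$ is fixed. So the upper bound, and hence $F$, is locally maximal. □

*Proof of Proposition 1.* The flow is (1) with $\mu_i$ replaced by $\bar\mu_k=\operatorname{tr}(M_kC_k)/m_k$. By (8), $\bar\mu_k\le\psi_k(\lambda)$, so Appendix A.2 still applies. The flow converges without losing rank. The proof of Lemma 1 gives orthogonal classes with $\psi_k(C_k)Z_k=\bar\mu_kZ_k$, so each positive class spectrum is flat. This flow multiplies $Z_k$ only on the left, so the row space is still that of $X_k$. □

## C Proof of Theorem 3

### C.1 Step 1: a slowly growing complement

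The following is a case of Perron's classical result on asymptotically constant linear systems.

**Lemma 3.** *Let $\dot g=M(t)g$ and $g(0)=I$, where $M(t)$ is continuous, symmetric and converges to $M_\infty$. Suppose $M_\infty$ is positive definite on an invariant subspace $U$ and negative semidefinite on $U^\perp$. Then there is a subspace $\mathcal N$ of dimension $d-\dim U$ with $\limsup t^{-1}\log\|g(t)|_{\mathcal N}\|\le0$.*

*Proof.* For $y\ne0$, put $\hat y=gy/\|gy\|$ and $f=\|P_U\hat y\|^2$. For some $\kappa_0>0$ independent of $y$,

$$\dot f\ge2\kappa_0f(1-f)-4\|M-M_\infty\|.$$

Hence $f$ tends to $0$ or $1$. After a time $t_0$ independent of $y$, the condition $f\ge1/2$ persists once it holds.

Let $\mathcal N$ be a limit point of $g(T)^{-1}U^\perp$ as $T\to\infty$. Vectors of $g(T)^{-1}U^\perp$ have $f<1/2$ on $[t_0,T]$. Vectors of $\mathcal N$ therefore have $f\le1/2$ on $[t_0,\infty)$, so $f\to0$. Then $\frac d{dt}\log\|gy\|=\hat y^\top M\hat y$ has nonpositive upper limit. Apply this to a basis of $\mathcal N$. □

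### C.2 Step 2: transverse errors contract

Put $R=\sum_kr_k$, and let $\lambda_R(Z)$ be the $R$th largest eigenvalue of $ZZ^\top$. Fix $\lambda_*$ with $\sqrt{p_{\max}}/\alpha<\lambda_*<\lambda(X)$. Let $\mathcal X$ be the compact set of unit-column configurations with class ranks at most $r_k$ and $\lambda_R\ge\lambda_*$. All its members are resolved and have class ranks exactly $r_k$.

Let $\mathcal C$ be the set of critical points in $\mathcal X$, and put $2\kappa=\min_k\psi_k(m_k)$. By Lemma 1, at points of $\mathcal C$ we have $M_k\succeq2\kappa I$ on the class span.

Along $Z^\delta$, put $V_k=\operatorname{range}X_k$ and $W_k(t)=g_k(t)V_k$. Let $\zeta(t)$ be the largest distance of a sample from its $W_k(t)$, so that $\zeta(0)=O(\delta)$. Projecting each sample onto its $W_k$ and renormalising gives $\widetilde Z=Z^\delta+O(\zeta)$.

Let $y\neq 0$ solve $\dot y=M_ky$. Write $y_\perp$ for its component orthogonal to $W_k$, and put $\sigma=\|y_\perp\|/\|y\|$. The same equation transports $W_k$, so $\dot y_\perp-M_ky_\perp\in W_k$. By (7),

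$$\tfrac12\tfrac d{dt}\|y_\perp\|^2=y_\perp^\top M_ky_\perp\le\alpha^2m\zeta^2\|y_\perp\|^2.$$

With $\hat y=y/\|y\|$, this gives

$$\dot\sigma\le\big(\alpha^2m\zeta^2-\hat y^\top M_k\hat y\big)\sigma. \tag{10}$$

There is $\zeta_1>0$ such that the bracket is at most $-\kappa$ whenever $\widetilde Z\in\mathcal X$ and $\zeta,\sigma,\|\operatorname{grad}F\|\le\zeta_1$. Otherwise compactness would give a point of $\mathcal C$ and a unit vector in its class span with $\hat y^\top M_k\hat y\le\kappa$.

Since $\dot F=\|\operatorname{grad}F\|^2$, the total time with $\|\operatorname{grad}F\|>\zeta_1$ is bounded independently of $\delta$. The bracket in (10) is always bounded. So there is a constant $A\ge1$ with

$$\sigma(t)\le A\,\sigma(T)e^{-\kappa(t-T)}, \tag{11}$$

provided $\widetilde Z\in\mathcal X$ and $\zeta,\sigma\le\zeta_1$ on $[T,t]$. Applied to the samples, this gives $\zeta(t)=O(\delta e^{-\kappa t})$ while these conditions last.

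Compare $Z^\delta$ on $[t,t+1]$ with the trajectory started at $\widetilde Z(t)$. Theorem 1 applies to the latter. By the Gronwall and Weyl inequalities, $\lambda_R(Z^\delta)$ drops by at most $O(\zeta(t))$ on this interval. Summing over unit intervals gives $\lambda_R(\widetilde Z)\ge\lambda(X)-O(\delta)>\lambda_*$.

For small $\delta$, the conditions $\widetilde Z\in\mathcal X$ and $\zeta\le\zeta_1$ therefore never fail. This proves (a) and

$$\sup_{t\ge0}\operatorname{dist}(Z^\delta(t),\mathcal X)=O(\delta). \tag{12}$$

It also shows that (11) holds for all $t\ge T$ whenever $\sigma(T)\le\zeta_0:=\zeta_1/(2A)$.

### C.3 Step 3: volumes on the logarithmic scale

Fix a class $k$. Put $r=r_k$, and let $\operatorname{rk}$ denote rank in the noiseless class.

Along the noiseless trajectory, $g_k(t)V_k$ converges to the limiting class span. By Lemma 1, all its vectors eventually grow at rate at least $\kappa$. The subspace $\mathcal N$ from Lemma 3 is thus complementary to $V_k$. Any other complement $U$ of $\mathcal N$ is the graph of a linear map $V_k\to\mathcal N$. The largest angle between $g_k(t)U$ and $g_k(t)V_k$ therefore tends to zero.

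Let $\xi_i$ be the columns of $E$. For an $r$-subset $B$ of the class,

$$\bigwedge_{i\in B}(x_i+\delta\xi_i)=\delta^{\,r-\operatorname{rk}B}\big(\Omega_B+O(\delta)\big),$$

where $\Omega_B$ is polynomial in $E$. We require its wedge with a basis of $\mathcal N$ to be nonzero. This polynomial is not identically zero: take $\xi_i=0$ on a maximal independent subset of $B$, and let the remaining $\xi_i$ complete that subset to a basis of $V_k$. These finitely many conditions, over all classes, define the generic set of $E$.

For such $E$, the span of $Z_B^\delta(0)$ converges to a complement of $\mathcal N$. Choose a fixed time $T$ at which the corresponding noiseless angles all have sine below $\zeta_0/2$. By continuity on $[0,T]$, for small $\delta$ every vector in the span of $Z^\delta_B(T)$ has $\sigma(T)\le\zeta_0$. Let $P_B(t)$ project onto the span of $Z_B^\delta(t)$. Then (11) bounds $\int_0^\infty\|P_B-P_{W_k}\|\,dt$ independently of $\delta$.

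Put $\operatorname{vol}_B=\det((Z^\delta_B)^\top Z^\delta_B)^{1/2}\le1$. By (3),

$$\tfrac d{dt}\log\operatorname{vol}_B=\operatorname{tr}(P_BM_k)-\sum_{i\in B}\mu_i.$$

Integrating gives, uniformly in $t\ge0$ and small $\delta$,

$$\log\operatorname{vol}_B(t)=(\operatorname{rk}B-r)L-\sum_{i\in B}\log\rho_i(t)+\int_0^t\operatorname{tr}(P_{W_k}M_k)+O(1). \tag{13}$$

The integral does not depend on $B$.

### C.4 Step 4: the limiting system

Take any sequence $\delta\to0$. The functions $L^{-1}\log\rho_i(\tau L)$ are $\alpha$-Lipschitz in $\tau$. The functions $F(Z^\delta(\tau L))$ are bounded and nondecreasing. Along a subsequence, the former converge locally uniformly to $a_i(\tau)$, and the latter converge pointwise to $F_*(\tau)$.

The integral $\int_0^\infty\|\operatorname{grad}F\|^2dt$ is bounded, so every $\tau$-interval contains times along which the gradient tends to zero. By (12), the values of $F_*$ at its continuity points belong to the finite set $F(\mathcal C)$. Thus $F_*$ is a step function with finitely many jumps.

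On a compact interval between jumps, $\int\|\operatorname{grad}F\|^2dt\to0$. The gradient is uniformly Lipschitz in $t$, so it tends to zero uniformly there. Hence $\operatorname{dist}(Z^\delta,\mathcal C)\to0$ uniformly there.

The continuous vector $c(Z)$ of Lemma 1 takes finitely many values on $\mathcal C$. Along a further subsequence, it therefore converges to a constant $c$ on each interval between jumps. On that interval, Lemma 1 gives $a_i'=h(c_i)$ for the samples of class $k$, where $h(c)=\psi_k(1/c)$.

For this class, let $\mathcal P(a)$ be the convex hull of the indicators of the $r$-subsets maximising $\operatorname{rk}B-\sum_{i\in B}a_i$. Let $Y$ be a limit point of $Z_k^\delta(\tau L)$. Along the sequence converging to $Y$, the volume of each basis of $Y$ is bounded below, while all volumes are at most one. By (13), every basis of $Y$ is a maximiser. Since $\nu_Y$ has marginals $c$, we obtain

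$$a(0)=0,\qquad a'=h(c),\qquad c\in\mathcal P(a). \tag{14}$$

Here $a$ is continuous, and $c$ is a step function with finitely many jumps and entries in $(0,1/\lambda_*]$. The last two relations hold between jumps.

This system has at most one such solution. Adding the two optimality inequalities shows that $c\in\mathcal P(a)$ and $\tilde c\in\mathcal P(\tilde a)$ imply $\langle a-\tilde a,c-\tilde c\rangle\le0$. If $a(\tau_0)=\tilde a(\tau_0)$, then just after $\tau_0$ this reads

$$(\tau-\tau_0)\,\langle h(c)-h(\tilde c),\,c-\tilde c\rangle\le0.$$

Since $h$ is strictly increasing, $c=\tilde c$. Two solutions can therefore never separate.

### C.5 Step 5: the schedule solves the system

Call a pooled layer *low* or *high* according to the end of the window at which it joined. Low layers always have $s_j>\bar s$, and high layers have $s_j<\bar s$. This holds at $\tau_1$. A layer arriving at the low end moves more slowly than the window, so its density exceeds $\bar s$. Its density is also smaller than that of every earlier low layer. The reverse statements hold at the high end. The new $\bar s$ is a weighted mean of its old value and the arriving densities, so the inequalities persist. In particular, no pooled point re-enters the window.

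Put $w=\tau v_1$ while the pool is empty. For $i\in J_j$, let $a_i$ be the point of $[w,w+1]$ nearest to $\tau v_j$. Let $c_i=u:=1/\bar s$ on the pool and $c_i=b_i$ elsewhere. Then $a(0)=0$ and $a'=h(c)$. It remains to show that $c\in\mathcal P(a)$.

Subtracting $w$ from all $a_i$ does not change the maximisers. The resulting layer values satisfy $0\le a_{(1)}\le\dots\le a_{(q)}\le1$, with value $0$ on low layers and $1$ on high layers. For any $r$-subset $B$ and a maximal independent subset $B'\subseteq B$,

$$\operatorname{rk}B-\sum_{i\in B}a_i\le\sum_{i\in B'}(1-a_i)\le\sum_jd_j(1-a_{(j)}). \tag{15}$$

The last step is summation by parts, since $B'$ has at most $d_1+\dots+d_j$ elements in the first $j$ layers.

Under $\nu^*$, each of these bounds on the counts is attained in expectation. So every basis $B_0$ in its support has exactly $d_j$ elements in each layer and attains (15). Replacing some high elements of $B_0$ by equally many low elements outside $B_0$ still attains (15). Indeed, each replacement reduces $\sum a_i$ by one and the rank by at most one.

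For each such $B_0$, define

$$c_i^{B_0}=\begin{cases}(u-b_i)/(1-b_i),& i\text{ low and }i\notin B_0,\\ u/b_i,& i\text{ high and }i\in B_0,\\ \mathbf 1_{B_0}(i),&\text{otherwise.}\end{cases}$$

The entries in the first two cases lie strictly between $0$ and $1$. The sum over a pooled layer is $n_ju$, so the total sum is $r$.

A vector in $[0,1]^{m_k}$ with sum $r$ is a strictly positive convex combination of the indicators of all $r$-subsets that agree with its zero and one entries. For $c^{B_0}$, these subsets arise by the replacements above, so they are maximisers. Averaging over $B_0\sim\nu^*$ gives a distribution $\pi$ on maximisers with mean $\mathbb E\,c^{B_0}=c$. Thus the schedule solves (14).

By uniqueness, every subsequential limit follows the schedule. Since $c$ determines $F$ on $\mathcal C$, the function $F_*$ can jump only at joining times. Step 4 then applies at every other $\tau>0$. The original sequence was arbitrary, so (b) follows.

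### C.6 Step 6: pooled layers are no longer separated

On the maximisers, $\operatorname{rk}B$ is an affine function of the indicator of $B$. By (13), so is $\log\operatorname{vol}_B(\tau L)$, up to $O(1)$. Let $Y$ be a limit point of $Z_k^\delta(\tau L)$. Both $\pi$ and $\nu_Y$ are supported on maximisers and have mean $c$. Along the sequence converging to $Y$,

$$\mathbb E_\pi\log\operatorname{vol}_B=\mathbb E_{\nu_Y}\log\operatorname{vol}_B+O(1)=O(1).$$

Every $\log\operatorname{vol}_B$ is nonpositive. Hence every set in the support of $\pi$ is a basis of $Y$.

Each pooled layer contains a fractional entry of $c^{B_0}$, and there are at least two pooled layers. Exchanging fractional positions between layers gives two bases of $Y$ that meet a given pooled layer in different numbers of samples. This is impossible if that layer is orthogonal to the rest of the class. This proves (c). □

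## D Proofs for unresolved data

*Proof of Proposition 2.* Take all samples orthonormal, except for two samples in the largest class $k$ with inner product $\gamma$. Then $\lambda(X)=1-\gamma$. The other samples are stationary, and the pair stays in its plane, where $C_k$ has eigenvalues $1\pm\gamma$. Equation (1) gives

$$\dot\gamma=(1-\gamma^2)\big(\psi_k(1+\gamma)-\psi_k(1-\gamma)\big).$$

The difference $\psi_k(s)-\psi_k(s')$ has the sign of $(s-s')(p_k-\alpha^2ss')$. With $\alpha^2=p_k$, it follows that $\dot\gamma>0$ on $(0,1)$. Hence $\gamma(t)\to1$. □

*Proof of Theorem 4.* Let $U$ be the limiting class span and $r=\dim U$. The limit of $M_k$ is the positive scalar $\psi_k(m_k/r)$ on $U$, and is negative semidefinite on $U^\perp$. So $t^{-1}\log\rho_i\to\psi_k(m_k/r)>0$ for every sample of the class.

Take $\mathcal N$ from Lemma 3, and let $P$ project onto $\mathcal N^\perp$, which has dimension $r$. Since $x_i-Px_i\in\mathcal N$,

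$$g_k(t)Px_i/\rho_i(t)\to z_i^\infty.$$

Thus $PX_k$ has nonzero columns and rank at least $r$, hence exactly $r$. Lemma 2, with all $c_i=r/m_k$, gives the limiting Gram matrix $\Gamma(PX_k)$. □
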